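# An energy-balance proof of the small-signal stability criterion for lossless inverter-based power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bačić et al. recently characterized the small-signal stability of inverter-based power grids by the positive definiteness of one symmetric matrix, up to the uniform phase shift. Their theorem concerns lossless static networks and devices with reactive-power–voltage droop whose loop-shifted transfer functions are stable and have uniformly strictly positive-real inverses. Its proof tracks the zeros of a characteristic function along a homotopy. We give a shorter and more elementary proof under the same assumptions. Necessity follows from one energy balance: if a stable grid is displaced while its devices are at rest, the energy of the displacement equals the energy that the devices absorb, which is positive. The only tools are Plancherel's theorem and linear systems theory. The same balance shows that the number of unstable modes equals the number of negative eigenvalues of the matrix, even when the matrix has additional zero eigenvalues.

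## I. Introduction

Grid-forming inverters are taking over the task of keeping power grids synchronized. Their controllers are diverse and often undisclosed, so stability criteria should depend on as few device details as possible. Passivity provides such criteria, but they are usually only sufficient.

Bačić et al. [1, Theorem 1] obtained an exact criterion. They consider a lossless static network and devices with $q$-$v$ droop that are stable and strictly passive after a loop shift, in the sense of Assumptions 1 below. Such a grid is asymptotically stable, modulo a uniform phase shift, if and only if a symmetric matrix $\Xi$ is positive definite on the orthogonal complement of that shift. All graph-theoretic stability certificates in [1] rest on this theorem.

The difficult direction is necessity. The proof in [1] deforms the inverse device response into the identity and removes the trivial zero from the characteristic determinant. It then shows that no other zero crosses the imaginary axis or escapes to infinity, and invokes the invariance of the number of zeros. Additional zero eigenvalues of $\Xi$ form a separate case.

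Here, we replace this construction by a single inequality. Displace the phases and amplitudes by $x_0$ and leave the internal device states at rest. If the grid is stable, the resulting trajectory $x(t)$ satisfies

$$
x_0^\top\Xi x_0\ \ge\ \gamma\int_0^\infty\|\dot x\|^2\,dt ,
$$

where $\gamma>0$ is the passivity constant of the devices. Unless $x_0$ is a uniform phase shift, the grid has to move, and the right-hand side is positive. This is the criterion. No homotopy, determinant, zero counting or case distinction is needed.

Section II discusses earlier work and Section III sets up the model. Section IV proves the theorem and then, as a supplement, counts the unstable modes. Section V illustrates the energy balance for droop control.

## II. Literature Review

The structural assumption of $q$-$v$ droop is due to Niehues et al. [2]. Loop-shifted passivity underlies the sufficient certificates in [3]–[5]. The model and the theorem considered here are taken from [1], whose proof is, to our knowledge, the only earlier one in this generality. Two of our steps have counterparts there: the quadratic form that excludes modes on the imaginary axis, and the use of device passivity at zero frequency to show that the trivial mode is simple.

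Exact criteria are also known for specific device models. Nishino et al. [6] construct energy functions for synchronous generators and related inverter models. They derive necessity from the inertia theorem of Ostrowski and Schneider [7]. In control theory, the closest exact criteria are the DC-gain conditions for negative imaginary systems [8].

The principle behind our proof is classical. In mechanics, the Kelvin–Tait–Chetaev theorem says that a fully damped system cannot be stable if its stiffness matrix has a negative eigenvalue, and Zajac [9] gives the corresponding count of unstable modes. Related energy arguments yield the instability counterparts of the passivity theorem [10], [11]. Lemma 1 below is the standard passage from frequency-domain to time-domain passivity [12]. Our contribution is to observe that, for devices started at rest, this principle yields the exact criterion of [1] directly, including its strictness, without a storage function or an inertia theorem. Results from [1]–[12] serve as background only and are not used in the proofs.

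## III. Problem Statement

### A. Variables and network model

Each bus $i=1,\dots,n$ has a voltage phase $\theta_i$ and an amplitude $v_i=\exp(u_i)$. With symmetric susceptances $b_{ij}=b_{ji}$ and constant loads, the power injections of a lossless network are

$$
p_i=\sum_j b_{ij}v_iv_j\sin(\theta_i-\theta_j)+p_i^{\rm load},\qquad
q_i=-\sum_j b_{ij}v_iv_j\cos(\theta_i-\theta_j)+q_i^{\rm load}.
$$

Up to the loads, $(p,q)$ is the gradient with respect to $(\theta,u)$ of

$$
U=-\tfrac12\sum_{i,j}b_{ij}v_iv_j\cos(\theta_i-\theta_j).
$$

Let $x=(\delta\theta,\delta u)\in\mathbb R^{2n}$ be the deviation from an operating point, whose values are marked by $\circ$. To first order, $(p-p^\circ,\,q-q^\circ)=Mx$, where $M$ is the Hessian of $U$ at that point. In particular, $M$ is symmetric. Since $U$ depends on the phases only through their differences, $M$ annihilates the uniform phase shift $v_0=(\mathbf 1,\mathbf 0)$.

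### B. Device model

Device $i$ has an effective droop gain $k_i^q>0$ and reacts to the two inputs $p_i^\circ-p_i$ and $q_i^\circ-q_i-\delta u_i/k_i^q$. Its loop-shifted $2\times2$ transfer function $\tilde D_i(s)$ maps these inputs to $(\delta\dot\theta_i,\delta\dot u_i)$. We collect all inputs in a vector $f$, ordered like $x$, and all transfer functions in $\tilde D(s)$. The closed loop then consists of the devices, which map $f$ to $\dot x$, and the feedback

$$
f=-\Xi x,\qquad 
\Xi:=M+\begin{pmatrix}0&0\\0&\operatorname{diag}(1/k_i^q)\end{pmatrix}.
\tag{1}
$$

This is the interconnection $D(s)\#N(s)$ of [1]. We use only two properties of the network:

$$
\Xi=\Xi^\top\in\mathbb R^{2n\times 2n},\qquad \Xi v_0=0 .
$$

## IV. Fundamental Stability Results

We write $\overline{\mathbb C}_+=\{s\in\mathbb C:\Re s\ge0\}$ and adopt the assumptions of [1].

**Assumptions 1** (Inverter transfer functions). *Each $\tilde D_i(s)$ is real-rational, proper and stable. Its inverse $\Gamma_i(s)$ exists and has no poles on $\overline{\mathbb C}_+$, and there is a constant $\gamma_i>0$ with $\Gamma_i(s)+\Gamma_i(s)^H\succeq\gamma_iI$ on $\overline{\mathbb C}_+$.*

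With $\Gamma=\tilde D^{-1}$ and $\gamma=\min_i\gamma_i$, we thus have

$$
\Gamma(s)+\Gamma(s)^H\succeq\gamma I\qquad\text{for all }s\in\overline{\mathbb C}_+ .
\tag{2}
$$

### A. Stability of the closed loop

Take a real minimal realization $\tilde D(s)=C(sI-A)^{-1}B+F$ with internal state $\xi$. The eigenvalues of $A$ are the poles of $\tilde D$, so they have negative real parts. Any other realization with this property would serve equally well. The closed loop reads

$$
\dot\xi=A\xi+Bf,\qquad \dot x=C\xi+Ff,\qquad f=-\Xi x .
\tag{3}
$$

Its system matrix is

$$
J=\begin{pmatrix}A&-B\Xi\\ C&-F\Xi\end{pmatrix},
$$

and the trivial phase-shift mode $(0,v_0)$ lies in $\ker J$. The system is *asymptotically stable modulo this mode* if $0$ is an algebraically simple eigenvalue of $J$ and all other eigenvalues have negative real parts. Equivalently, every solution converges exponentially to a multiple of $(0,v_0)$. As in [1], we set

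$$
\Phi(s)=s\Gamma(s)+\Xi,\qquad \mathcal D_\perp=\{x\in\mathbb R^{2n}: v_0^\top x=0\}.
$$

We first record that devices starting from rest absorb energy.

**Lemma 1.** *Under Assumptions 1, let $f\in L^2(\mathbb R;\mathbb R^{2n})$, and let $y=C\xi+Ff$ with $\xi(t)=\int_{-\infty}^te^{A(t-\tau)}Bf(\tau)\,d\tau$ be the device response. Then*

$$
2\int_{\mathbb R}f^\top y\,dt\ \ge\ \gamma\int_{\mathbb R}\|y\|^2\,dt .
$$

*Proof.* Since $e^{At}$ decays exponentially, $y\in L^2$, and the Fourier transforms satisfy $\hat y=\tilde D(j\omega)\hat f$. Hence $\hat f=\Gamma(j\omega)\hat y$. Plancherel's theorem and (2) give

$$
2\int f^\top y\,dt=\frac1{2\pi}\int\hat y^H\bigl(\Gamma(j\omega)+\Gamma(j\omega)^H\bigr)\hat y\,d\omega\ \ge\ \gamma\int\|y\|^2\,dt. \qquad\blacksquare
$$

**Theorem 1** (Bačić et al. [1]). *For the lossless grid of Section III and under Assumptions 1, the following are equivalent:*

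1. *The closed loop is asymptotically stable modulo the trivial phase-shift mode.*
2. *$\Phi(s)$ is nonsingular for all $s\in\overline{\mathbb C}_+\setminus\{0\}$, and $\ker\Phi(0)=\operatorname{span}\{v_0\}$.*
3. *$\Xi$ is positive definite on $\mathcal D_\perp$.*

*Proof.* **1 ⇒ 3.** Let $0\ne x_0\in\mathcal D_\perp$, and solve (3) with $\xi(0)=0$ and $x(0)=x_0$. By stability, $x(t)$ converges exponentially to a multiple of $v_0$, so $f=-\Xi x$ decays exponentially. Symmetry of $\Xi$ gives $\frac{d}{dt}(x^\top\Xi x)=-2f^\top\dot x$. We integrate this identity and apply Lemma 1, extending $f$ by zero to $t<0$:

$$
x_0^\top\Xi x_0=2\int_0^\infty f^\top\dot x\,dt\ \ge\ \gamma\int_0^\infty\|\dot x\|^2\,dt .
\tag{4}
$$

The last integral is positive, because $x$ starts outside $\operatorname{span}\{v_0\}$ and converges to a point of it.

**3 ⇒ 2.** Since $\Xi v_0=0$, statement 3 says that $\Xi\succeq0$ and that $\Phi(0)=\Xi$ has kernel $\operatorname{span}\{v_0\}$. For $s\in\overline{\mathbb C}_+\setminus\{0\}$ and $0\neq z\in\mathbb C^{2n}$, we have $\Re(s^{-1})\ge0$, so (2) gives

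$$
\Re\bigl(s^{-1}z^H\Phi(s)z\bigr)=\Re\bigl(z^H\Gamma(s)z\bigr)+\Re(s^{-1})\,z^H\Xi z>0 .
\tag{5}
$$

Hence $\Phi(s)z\ne0$.

**2 ⇒ 1.** Suppose that $J(\xi,z)=s(\xi,z)+(0,k)$ with $s\in\overline{\mathbb C}_+$. The first block row determines $\xi$, and the second becomes $-\tilde D(s)\Xi z=sz+k$. Thus

$$
\xi=-(sI-A)^{-1}B\Xi z,\qquad \Phi(s)z+\Gamma(s)k=0 .
\tag{6}
$$

Taking $k=0$, statement 2 shows that the only eigenvalue of $J$ in $\overline{\mathbb C}_+$ is $0$, with eigenspace spanned by $(0,v_0)$. If it were not algebraically simple, there would be a solution with $s=0$ and $k=v_0$. Multiplying $\Xi z+\Gamma(0)v_0=0$ by $v_0^\top$ would then give $v_0^\top\Gamma(0)v_0=0$, contrary to (2). $\blacksquare$

The proof is complete at this point. It also verifies the equivalence of statements 1 and 2, which [1] reads off from the closed-loop transfer matrix.

### B. Counting the unstable modes

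The homotopy in [1] has a by-product that is not part of the theorem: if $\Xi$ is nonsingular on $\mathcal D_\perp$, it counts the unstable modes. The energy balance recovers this count and removes the nonsingularity condition.

**Corollary 1.** *In the setting of Theorem 1, let $\Xi$ have $\nu$ negative eigenvalues. Then $J$ has exactly $\nu$ eigenvalues with positive real part, counted with algebraic multiplicity. Its only eigenvalue on the imaginary axis is $0$, which is semisimple with eigenspace $\{0\}\times\ker\Xi$.*

*Proof.* For $s=j\omega\neq0$, we have $\Re(s^{-1})=0$, so (5) holds whatever the signature of $\Xi$. By (6), such an $s$ is not an eigenvalue of $J$, and $\ker J=\{0\}\times\ker\Xi$. If $J(\xi,z)=(0,k)$ with $\Xi k=0$, then (6) gives $k^H\Gamma(0)k=0$ and hence $k=0$. So the eigenvalue $0$ is semisimple.

Split the real state space as $\mathcal X_+\oplus\mathcal X_-$, where $\mathcal X_+$ is the spectral subspace of $J$ for the eigenvalues with positive real part and $\mathcal X_-$ is the one for all other eigenvalues. Let $m=\dim\mathcal X_+$.

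Solutions in $\mathcal X_-$ converge exponentially to points of $\{0\}\times\ker\Xi$. Therefore (4) holds whenever $(0,x_0)\in\mathcal X_-$. These vectors $x_0$ form a subspace of $\mathbb R^{2n}$ of codimension at most $m$ on which $x_0^\top\Xi x_0\ge0$. Hence $\nu\le m$.

A nonzero solution in $\mathcal X_+$ decays exponentially as $t\to-\infty$, so $\xi(t)=\int_{-\infty}^te^{A(t-\tau)}Bf(\tau)\,d\tau$. Setting $f$ to zero for $t>0$ leaves the response $y=\dot x$ unchanged for $t<0$, and Lemma 1 gives

$$
-x(0)^\top\Xi x(0)=2\int_{-\infty}^0f^\top\dot x\,dt\ \ge\ \gamma\int_{-\infty}^0\|\dot x\|^2\,dt .
$$

The last integral is positive, since otherwise $x$, $f$ and $\xi$ would all vanish for $t\le0$. Thus $(\xi,x)\mapsto x$ maps $\mathcal X_+$ injectively onto a subspace on which $\Xi$ is negative definite. Hence $m\le\nu$. $\blacksquare$

## V. Applications and Examples

For the droop law treated in [1], with positive gains $\beta_i^p,k_i^q$ and positive time constants $\tau_i^p,\tau_i^q$, the inverse device response is

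$$
\Gamma_i(s)=\operatorname{diag}\left(\frac{1+s\tau_i^p}{\beta_i^p},\ \frac{\tau_i^q}{k_i^q}\right).
$$

The internal states are the frequency deviations $\delta\omega_i=\delta\dot\theta_i$, and the two inputs of device $i$ equal $(\delta\omega_i+\tau_i^p\delta\dot\omega_i)/\beta_i^p$ and $(\tau_i^q/k_i^q)\,\delta\dot u_i$. If a stable grid is released from $x_0$ with $\delta\omega(0)=0$, the terms $\delta\omega_i\,\delta\dot\omega_i$ integrate to zero. The equality in (4) becomes

$$
\tfrac12\,x_0^\top\Xi x_0=\sum_{i=1}^n\int_0^\infty\left(\frac{\delta\omega_i^2}{\beta_i^p}+\frac{\tau_i^q}{k_i^q}\,\delta\dot u_i^2\right)dt .
$$

The quadratic form in the criterion thus measures the total dissipation in the controllers during resynchronization. If $x_0^\top\Xi x_0<0$, no such balance is possible and the grid is unstable.

## VI. Conclusion

For lossless static networks and devices with $q$-$v$ droop that satisfy Assumptions 1, the exact stability criterion of [1] follows from an energy balance and two short algebraic steps. Running the balance in both directions of time also counts the unstable modes. The graph-theoretic criteria of [1] are algebraic conditions on $\Xi$ and can be combined with this proof unchanged. The argument relies on the symmetry of $\Xi$ and makes no claim about lossy networks.
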